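# MEASURE REACHABILITY WITHOUT CONTROL: THE EXACT HÖLDER THRESHOLD FOR SIGNED DENSITIES IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The weak formulation of a control problem replaces trajectories by measures obeying a linear constraint, the continuity equation. Its positive solutions are mixtures of trajectories. We determine when Hölder continuity can take the place of positivity, for a system $\dot x=f(x,t)$ with no control.

Let $f$ be $\alpha$-Hölder and let the measure have a compactly supported $\beta$-Hölder density. If $\alpha+\beta\ge1$, the positive and negative parts of the density satisfy the constraint separately, and the density is determined by its initial value. If $\alpha+\beta<1$ and the state has dimension at least two, both conclusions fail completely. We construct a field with exactly one trajectory through each point, every trajectory ending where it began. Nevertheless any $\beta$-Hölder density supported in a fixed cube is carried to any other of equal mass by a $\beta$-Hölder signed solution.

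For each $\alpha<1$ and $p<\infty$, a divergence-free variant does the same for continuous data with solutions in $L^p$. This is impossible for $p=\infty$. As a consequence, smooth functions cannot solve the Bellman equation of our first system approximately, even in the mean.

## NOTATION

We put $B=[-1,1]^n$, $D=[-2,2]^n$ and $Q=D\times[0,1]$. The symbol $\partial_i$ means $\partial/\partial x_i$, and div acts on $x$ alone.

For $0<\beta\le1$, $C^\beta$ is the space of bounded $\beta$-Hölder functions, with norm $\|h\|_\beta=\sup|h|+[h]_\beta$. For functions of $(x,t)$ the seminorm refers to both variables. $C^0$ denotes the bounded continuous functions with the supremum norm.

The image of a density $u$ under a diffeomorphism $Y$ is $Y_\#u=(u\circ Y^{-1})\,|\det \nabla Y^{-1}|$.

## Chapter 0. INTRODUCTION

Lewis [Lew] embeds an optimal control problem in a linear program over measures, and proves that the admissible measures form the closed convex hull of the trajectories (his Theorem (2.2)). To evaluate the dual program he also considers solutions of the linear constraint which are not positive. This leads to the notion of *measure reachability* in his Appendix 6.

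A signed measure may follow trajectories backwards in time. Lewis shows that, if the convexified velocity sets contain a fixed neighbourhood of zero, alternating forward and backward arcs reach every terminal distribution (his Theorems (11.5) and (A6.7)). He leaves the structure of general signed solutions open.

Suppose there is no control and trajectories are unique. A backward arc then retraces a forward one, so one expects signs to add nothing. Ambrosio and Bernard [AB] proved this under Osgood's condition, and asked whether a flow of homeomorphisms suffices. Bernard [Ber] proved it for Baire generic fields. Bonicatto and Gusev [BG] gave counter-examples in which the field is discontinuous and the solution is a singular measure, and asked what happens for continuous fields. Theirs is the closest earlier work.

Non-unique *densities* have been produced by mixing [De], by convex integration [MS] and, for every non-Osgood modulus, by Colombo and Kumar [CK]. See also [CS] for signed solutions with Sobolev fields and a failure of signed superposition. Non-uniqueness among positive solutions, or among bounded solutions for a divergence-free field, necessarily involves non-unique trajectories, so examples of those kinds cannot serve here.

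We show that, even with unique trajectories, complete reachability can be achieved by Hölder continuous densities, and we find the exact range of exponents. In particular the question of [BG] has a negative answer within the class of Hölder functions.

The idea is as follows. Cover the state space by thin overlapping boxes of length about $\varepsilon$, using $L$ colours so that boxes of one colour are disjoint. Activate the colours in turn, and place a small copy of the whole system in each active box. A trajectory can use only $L$ boxes, so its displacement is contracted by the factor $L\varepsilon<1$ and must be zero. A signed density can use the boxes in any order, and so crosses a chain of about $1/\varepsilon$ of them. The inequality $\alpha+\beta<1$ is what allows the copies to fit into space-time.

Several ingredients are borrowed. Transport by time reversals appears in [Lew], [AB] and [BG]. Self-similar constructions of this general type go back to Whitney [Wh] and Aizenman [Ai]. Passing an error in divergence form to finer scales is familiar from [MS].

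Chapter 1 states the results. Chapters 2 and 3 construct the system and the densities. Chapter 4 proves sharpness, and Chapter 5 returns to dynamic programming. Two standard lemmas are deferred to appendices.

## Chapter 1. THE WEAK CONSTRAINT FOR SIGNED DENSITIES

Let $f:\mathbb R^n\times[0,1]\to\mathbb R^n$ be bounded and continuous. A *trajectory* is a solution of $\dot x=f(x,t)$ on $[0,1]$. By Peano's theorem at least one passes through each point $(x,t)$. If there is always exactly one, we call $f$ *uniquely solvable*.

**Definition.** An integrable, compactly supported function $\rho$ on $\mathbb R^n\times[0,1]$ *joins* $\rho_0$ to $\rho_1$ if

$$\int_0^1\!\!\int(\phi_t+\phi_xf)\,\rho\,dx\,dt=\int\phi(x,1)\rho_1\,dx-\int\phi(x,0)\rho_0\,dx\quad\text{for all }\phi\in C^1.\tag{1.1}$$

This is the weak constraint with distributed end-points of [Lew, §6.3], with positivity omitted.

We shall use the following form of the *superposition principle* [AGS, Theorem 8.2.1]. If $\rho\ge0$ satisfies (1.1), there is a finite positive measure on the trajectories whose image under $x(\cdot)\mapsto x(t)$ is $\rho(x,t)\,dx$ for almost all $t$, and is $\rho_0\,dx$ and $\rho_1\,dx$ at $t=0$ and $t=1$.

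**Theorem (1.2).** *Let $n\ge2$, $\alpha,\beta>0$ and $\alpha+\beta<1$. There is a field $f\in C^\alpha$, supported in $Q$, such that:*

*(a) $f$ is uniquely solvable, and $x(1)=x(0)$ for every trajectory;*

*(b) any $\rho_0,\rho_1\in C^\beta(\mathbb R^n)$, supported in $B$ and having equal integrals, are joined by some $\rho\in C^\beta$ supported in $Q$.*

*The density $\rho$ depends linearly on the data, and $\|\rho\|_\beta\le C(\|\rho_0\|_\beta+\|\rho_1\|_\beta)$.*

By (a), a positive solution can join $\rho_0$ only to itself. By (b), conservation of mass is the only restriction on signed solutions with such data.

**Theorem (1.3).** *Let $n\ge2$, $0<\alpha<1$ and $1\le p<\infty$. There is a divergence-free field $f\in C^\alpha$, supported in $Q$, which satisfies (1.2)(a) and has the following property. Any $\rho_0,\rho_1\in C^0(\mathbb R^n)$, supported in $B$ and having equal integrals, are joined by some $\rho\in C([0,1];L^p)$ supported in $Q$.*

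The conditions $\alpha+\beta<1$ and $n\ge2$ in (1.2), and $p<\infty$ in (1.3), are all necessary.

**Theorem (1.4).** *Let $f$ be bounded and continuous, and let a bounded $\rho$ join $\rho_0$ to $\rho_1$. Consider the hypotheses:*

*(i) $\rho$ is continuous, and $f(\cdot,t)$ and $\rho(\cdot,t)$ are bounded in $C^\alpha$ and $C^\beta$ respectively, uniformly in $t$, where $\alpha,\beta\in(0,1]$ and $\alpha+\beta\ge1$;*

*(ii) $n=1$;*

*(iii) $f$ is compactly supported, divergence-free and uniquely solvable.*

*Under (i), $|\rho|$ joins $|\rho_0|$ to $|\rho_1|$, so the positive and negative parts of $\rho$ are each mixtures of trajectories. Under any one of (i), (ii), (iii), $\rho_0=0$ implies $\rho=0$ and $\rho_1=0$.*

## Chapter 2. CONSTRUCTION OF THE SYSTEM

Theorems (1.2) and (1.3) are proved together, using an auxiliary exponent $\gamma$.

- **Case H**, for (1.2): fix $\gamma$ with $\beta<\gamma<1-\alpha$.
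- **Case V**, for (1.3): put $\beta=\gamma=0$.

We first build a field which allows signed mass to move in the direction $x_1$. The final field consists of $n$ copies of it, one after another.

### §2.1 Boxes, Slots and Cells

Put $L=5^n$ and $\varepsilon=1/(2L)$. Let $\lambda>0$ be a small parameter, to be fixed in §3.1, and define

$$\tau=\lambda^{1-\alpha},\qquad M=\operatorname{diag}(\varepsilon,\delta,\dots,\delta),\qquad \det M=\varepsilon\delta^{n-1}=\lambda^{n+\gamma}.$$

The last equation determines $\delta$. For small $\lambda$ we have $\delta\le\varepsilon$, so $\|M\|=\varepsilon$.

For $j\in\mathbb Z^n$ let $\iota_j(y)=M(y+j)$, and let $J$ be the set of $j$ for which $\iota_j(B)$ meets $B$. The *boxes* $\iota_j(D)$, $j\in J$, lie in $[-1-3\varepsilon,1+3\varepsilon]^n\subset\operatorname{int}D$. Their number satisfies

$$|J|\le(2/\varepsilon+3)(2/\delta+3)^{n-1}\le3^n\lambda^{-n-\gamma}.$$

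The *colour* of $j$ is its class in $(\mathbb Z/5\mathbb Z)^n$. There are $L$ colours, and distinct boxes of one colour are disjoint.

Let $S=\lfloor1/(3L\tau)\rfloor$, so that $S\ge1/(6L\tau)$ for small $\lambda$. The intervals $[2m\tau,(2m+1)\tau]$, $1\le m\le LS$, are disjoint and lie in $(0,1)$. We call them *slots*.

Allot $S$ consecutive slots to each colour, and share the indices of that colour among them as evenly as possible. Write $T_j=[t_j,t_j+\tau]$ for the slot of $j$. A slot holds at most $P=\lceil|J|/S\rceil$ indices, and

$$v:=P\lambda^n\le\lambda^n+6L\,3^n\lambda^{1-\alpha-\gamma}\longrightarrow0\quad\text{as }\lambda\to0.\tag{2.1}$$

This is the only place where $\alpha+\gamma<1$ is used.

Take $\lambda$ so small that $v\le5^{-n}$. The set $5\lambda\mathbb Z^n\cap B$ has at least $(5\lambda)^{-n}\ge P$ points. We may therefore choose points $c_j$ in it which are distinct for indices sharing a slot. Put

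$$\kappa_j(y)=c_j+\lambda y,\qquad\Phi_j(y,s)=(\kappa_j(y),\,t_j+\tau s).$$

The *cells* $Q_j=\Phi_j(Q)$ are pairwise disjoint and lie in $\operatorname{int}Q$.

**Lemma (2.2).** *There is a smooth family $Y_t$, $0\le t\le1$, of diffeomorphisms of $\mathbb R^n$, equal to the identity outside a fixed compact subset of $\operatorname{int}D$, such that:*

*(a) $Y_t$ is the identity for $t$ near $0$ and near $1$;*

*(b) $Y_t$ is independent of $t$ on a neighbourhood of each slot;*

*(c) $Y_t\circ\iota_j=\kappa_j$ on $D$ whenever $t\in T_j$.*

*In Case V every $Y_t$ may be taken to preserve volume.*

*Proof.* See Appendix 2. □

**Note.** We need no estimate of how the derivatives of $Y_t$ depend on $\lambda$, because the same family is used at every scale.

### §2.2 The Field

Let $f_*=(\partial_tY_t)\circ Y_t^{-1}$, extended by zero to $\mathbb R^{n+1}$. This field is smooth, has compact support in $\operatorname{int}Q$, and vanishes for $t$ near each slot.

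For a word $w=j_1\dots j_k$ in the alphabet $J$, of length $|w|=k\ge0$, put

$$\Phi_w=\Phi_{j_1}\circ\dots\circ\Phi_{j_k},\qquad Q_w=\Phi_w(Q),\qquad f_w=\lambda^{\alpha k}f_*\circ\Phi_w^{-1}.$$

Define $f=\sum_wf_w$. The cells $Q_w$ with $|w|=k$ are disjoint, and at most $P^k$ of them are present at any time. Hence

$$\text{each time section of }\bigcup_{|w|=k}Q_w\text{ has volume at most }4^nv^k.\tag{2.3}$$

**Lemma (2.4).** *The series for $f$ converges uniformly. Its sum belongs to $C^\alpha$ and has compact support in $\operatorname{int}Q$. In Case V it is divergence-free.*

*Proof.* The support of $f_w$ lies in $Q_w\setminus\bigcup_jQ_{wj}$, so all the supports are disjoint. This gives uniform convergence, and the support of $f$ lies in $\operatorname{supp}f_*\cup\bigcup_jQ_j$.

Since $\tau\ge\lambda$, the map $\Phi_w^{-1}$ has Lipschitz constant $\lambda^{-|w|}$. Thus $[f_w]_\alpha\le[f_*]_\alpha$. At most two terms contribute to the difference of two values of $f$, so $[f]_\alpha\le2[f_*]_\alpha$.

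In Case V every term is divergence-free, and therefore so is the sum. □

Because $\lambda^\alpha=\lambda/\tau$, the field satisfies

$$f=f_*+\sum_{j\in J}\frac\lambda\tau\,f\circ\Phi_j^{-1}.\tag{2.5}$$

### §2.3 Properties of the Trajectories

**Proposition (2.6).** *The field $f$ is uniquely solvable, and $x(1)=x(0)$ for every trajectory.*

*Proof.* Given a trajectory $x(\cdot)$, put $y(t)=Y_t^{-1}(x(t))$. Then $y(0)=x(0)$ and $y(1)=x(1)$. Outside the slots $f=f_*$, so $y$ is constant on each interval complementary to them.

During a slot, $f$ vanishes outside a fixed compact subset of the union of the open cubes $\kappa_j(\operatorname{int}D)$ belonging to that slot. A trajectory which is outside this compact set at some time in the slot is constant throughout the slot. Otherwise it stays in one of the cubes. In that case (2.5) shows that

$$\xi(s)=\kappa_j^{-1}\big(x(t_j+\tau s)\big),\qquad0\le s\le1,$$

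is itself a trajectory of $f$. Moreover $y(t_j+\tau s)=\iota_j(\xi(s))$, by (2.2)(c).

*(a) Every trajectory returns.* Let $d$ be the supremum of $|x(1)-x(0)|$ over all trajectories. It is finite because $f$ is bounded. Across any one slot, $y$ changes by at most $\|M\|d=\varepsilon d$.

The slots of one colour are consecutive, and the boxes of that colour are disjoint. During those slots $y$ can move only within one such box, and only in the slot of that box. Thus $y$ moves in at most $L$ slots altogether. Hence $d\le L\varepsilon d=d/2$, and $d=0$.

*(b) A trajectory is determined by $x(0)$.* Let $e$ be the supremum of $|x(t)-\tilde x(t)|$ over all $t$ and all pairs of trajectories with $x(0)=\tilde x(0)$. This too is finite.

By (a), no slot produces a net change in $y$. So both trajectories equal $Y_t(x(0))$ outside the interiors of the slots. They begin each slot at the same point, and by the rescaling above they differ within it by at most $\lambda e$. Hence $e\le\lambda e$, and $e=0$.

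*(c) Trajectories which meet coincide.* Suppose $x(t')=\tilde x(t')$. Following $x$ up to $t'$ and $\tilde x$ afterwards gives a trajectory. By (a), $x(0)=\tilde x(1)=\tilde x(0)$, and (b) gives $x=\tilde x$. □

## Chapter 3. CONSTRUCTION OF THE DENSITIES

A *datum* is a pair $z=(g,R)$, where $g\in C^\beta(D)$, and $R$ is a function supported in $B$ with $R,\partial_1R\in C^\beta(\mathbb R^n)$. Put

$$\|z\|=\|g\|_\beta+\|R\|_\beta+\|\partial_1R\|_\beta .$$

We shall join $g$ to $g+\partial_1R$. A partition of unity divides this task among the cells, each of which receives a task of the same form.

### §3.1 One Generation

Fix $\zeta\in C_c^\infty(\operatorname{int}B)$ with $\sum_{j\in\mathbb Z^n}\zeta(y-j)=1$. Put $\zeta_j=\zeta\circ\iota_j^{-1}$, so that $\sum_{j\in J}\zeta_j=1$ on $B$. Let $\eta_j(t)$ be $0$ before $T_j$, $1$ after it, and affine on it. Define

$$u_t=g+\sum_{j\in J}\eta_j(t)\,\partial_1(\zeta_jR).$$

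Then $u_0=g$ and $u_1=g+\partial_1R$.

For each $j\in J$ define a new datum $z_j=(g_j,R_j)$ by

$$g_j=\lambda^\gamma\,u_{t_j}\circ\iota_j,\qquad R_j=\lambda^\gamma\varepsilon^{-1}\,\zeta\cdot(R\circ\iota_j).$$

The chain rule gives

$$\partial_1R_j=\lambda^\gamma\,\big(\partial_1(\zeta_jR)\big)\circ\iota_j.\tag{3.1}$$

**Lemma (3.2).** *We have $\|z_j\|\le C_0\lambda^\gamma\|z\|$, where $C_0$ depends only on $n$ and $\zeta$.*

*Proof.* Put $\psi_j(y)=\sum_{i:\,t_i<t_j}\zeta(y+j-i)$. This is a sum of distinct integer translates of $\zeta$, so its $C^2$ norm is bounded in terms of $n$ and $\zeta$. We have

$$\lambda^{-\gamma}g_j=g\circ\iota_j+\varepsilon^{-1}(\partial_1\psi_j)\,(R\circ\iota_j)+\psi_j\,\big((\partial_1R)\circ\iota_j\big),$$

$$\lambda^{-\gamma}\partial_1R_j=\varepsilon^{-1}(\partial_1\zeta)\,(R\circ\iota_j)+\zeta\,\big((\partial_1R)\circ\iota_j\big).$$

Composition with the contraction $\iota_j$ does not increase $C^\beta$ norms, and $\varepsilon$ depends only on $n$. The bounds for $g_j$, $\partial_1R_j$ and $R_j$ follow. □

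The small width $\delta$ does not appear in these formulae, which is why $C_0$ is independent of $\lambda$.

Put $\Lambda=C_0\lambda^\gamma$. We now fix $\lambda$ small enough for §2.1 and so that

$$\Lambda\lambda^{-\beta}\le\tfrac12\ \text{ in Case H},\qquad\Lambda v^{1/p}\le\tfrac12\ \text{ in Case V}.\tag{3.3}$$

The first is possible because $\gamma>\beta$, and the second because of (2.1). In both cases $\Lambda v\le\frac12$.

On $Q$ define

$$a[z](x,t)=g(x)+t\,\partial_1R(x),\qquad b[z](\cdot,t)=(Y_t)_\#u_t,$$

$$\sigma[z]=b[z]-a[z],\qquad E[z](x,t)=R(x)\,e_1,$$

where $e_1$ is the first coordinate vector. Extend $\sigma[z]$ and $E[z]$ by zero to $\mathbb R^{n+1}$.

**Lemma (3.4).** *There is a constant $C_1$ such that, for every datum $z$:*

*(a) $\|\sigma[z]\|_\beta\le C_1\|z\|$ on $\mathbb R^{n+1}$;*

*(b) $b[z]\circ\Phi_j=a[z_j]$ on $Q$, for each $j\in J$;*

*(c) in the sense of distributions on $\mathbb R^{n+1}$,*

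$$\partial_t\sigma[z]+\operatorname{div}\big(b[z]f_*\big)=\operatorname{div}\Big(\sum_j\lambda^\alpha E[z_j]\circ\Phi_j^{-1}-E[z]\Big).$$

*Proof.* (a) The family $Y_t$ is fixed and smooth, and the $\eta_j$ are Lipschitz, so the bound holds on $Q$. The function $\sigma[z]$ vanishes at $t=0$, at $t=1$ and for $x$ near $\partial D$. The bound therefore survives extension by zero.

(b) Let $t=t_j+\tau s\in T_j$. By (2.2)(c) and $\det M=\lambda^{n+\gamma}$, every density $u$ satisfies

$$\big((Y_t)_\#u\big)\circ\kappa_j=\lambda^\gamma\,u\circ\iota_j\quad\text{on }D.\tag{3.5}$$

The other boxes of this slot are disjoint from $\iota_j(D)$. Hence $u_t=u_{t_j}+s\,\partial_1(\zeta_jR)$ on $\iota_j(D)$. Now (3.5) and (3.1) give (b).

(c) Let $\phi$ be a test function. Differentiating $\int_D\phi\,b[z]\,dx=\int_D\phi(Y_t(y),t)\,u_t(y)\,dy$, and using (3.5) and (3.1), we obtain for almost all $t$

$$\frac d{dt}\int_D\phi\,b[z]=\int_D(\phi_t+\phi_xf_*)\,b[z]+\frac1\tau\sum_{j:\,t\in T_j}\int\phi\cdot\big((\partial_1R_j)\circ\kappa_j^{-1}\big).$$

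Also

$$\frac d{dt}\int_D\phi\,a[z]=\int_D\phi_t\,a[z]+\int\phi\,\partial_1R.$$

Subtract and integrate over $[0,1]$. The left side gives zero, since $\sigma[z]$ vanishes at both ends. For $t\in T_j$, the function $\tau^{-1}(\partial_1R_j)\circ\kappa_j^{-1}$ is the divergence of $\lambda^\alpha E[z_j]\circ\Phi_j^{-1}$. The resulting identity is (c). □

### §3.2 Summation over the Generations

Define $z_w$ for all words by $z_\emptyset=z$ and $z_{wj}=(z_w)_j$. By (3.2), $\|z_w\|\le\Lambda^{|w|}\|z\|$. Put

$$\sigma_k=\sum_{|w|=k}\sigma[z_w]\circ\Phi_w^{-1},\qquad\rho=a[z]+\sum_{k\ge0}\sigma_k\quad\text{on }Q.$$

**Proposition (3.6).** *The series converges in $C^\beta$ in Case H, and in $C([0,1];L^p)$ in Case V. In the respective norm, $\rho$ is bounded by a constant times $\|z\|$. Its values at $t=0$ and $t=1$ are $g$ and $g+\partial_1R$, and it joins the first to the second.*

*Proof.* (a) *Convergence.* The terms of $\sigma_k$ have disjoint supports. In Case H, (3.4)(a) and the argument of (2.4) give

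$$\|\sigma_k\|_\beta\le2C_1(\Lambda\lambda^{-\beta})^k\|z\|.$$

In Case V, $\sigma_k$ is continuous, and (2.3) gives

$$\sup_t\|\sigma_k(\cdot,t)\|_{L^p}\le4^{n/p}C_1(\Lambda v^{1/p})^k\|z\|.$$

Both bounds are summable by (3.3). Every $\sigma_k$ vanishes at $t=0$ and $t=1$, so $\rho$ has the stated end values.

(b) *The density on the support of $f_w$.* Induction on $k$, using (3.4)(b), shows that for $|w|=k$

$$a[z]+\sum_{i<k}\sigma_i=a[z_w]\circ\Phi_w^{-1},\qquad a[z]+\sum_{i\le k}\sigma_i=b[z_w]\circ\Phi_w^{-1}\qquad\text{on }Q_w.$$

The later $\sigma_i$ vanish on $Q_w\setminus\bigcup_jQ_{wj}$, which contains the support of $f_w$. Hence

$$\rho f_w=\lambda^{\alpha k}\,\big(b[z_w]f_*\big)\circ\Phi_w^{-1}.$$

(c) *The constraint.* Put $E_k=\lambda^{\alpha k}\sum_{|w|=k}E[z_w]\circ\Phi_w^{-1}$. Apply (3.4)(c) to $z_w$, change variables by $\Phi_w$, and sum over $|w|<k$. By step (b) and telescoping,

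$$\partial_t\sum_{i<k}\sigma_i+\operatorname{div}\Big(\rho\sum_{|w|<k}f_w\Big)=\operatorname{div}(E_k-E_0).$$

By (2.3), $\|E_k\|_{L^1}\le4^n(\Lambda v)^k\|z\|\to0$. The sums of the $\sigma_i$ converge in $L^1$, those of the $f_w$ converge uniformly, and $\rho\in L^1$. Letting $k\to\infty$ we obtain, for every $\phi\in C^1$,

$$\int_Q\phi_t\,(\rho-a[z])+\int_Q\phi_xf\rho=\int_Q\phi\,\partial_1R.$$

Integration by parts in $t$ gives

$$\int_Q\phi_t\,a[z]=\int_D\phi(\cdot,1)(g+\partial_1R)-\int_D\phi(\cdot,0)\,g-\int_Q\phi\,\partial_1R.$$

The sum of these two identities is (1.1). □

### §3.3 Completion of the Proofs of (1.2) and (1.3)

Let $\Pi_i$ exchange the first and $i$-th coordinates. The final field is

$$(x,t)\mapsto n\,\Pi_i\,f(\Pi_ix,\;nt-i+1)\qquad\text{for }\tfrac{i-1}n\le t\le\tfrac in,\quad i=1,\dots,n.$$

It vanishes near the junction times. By (2.4) and (2.6) it belongs to $C^\alpha$, satisfies (1.2)(a), and in Case V is divergence-free. It does not depend on the data.

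Given $\rho_0$ and $\rho_1$, Lemma (A1.1) provides functions $R^1,\dots,R^n$, supported in $B$, with $\rho_1-\rho_0=\sum_i\partial_iR^i$. On the $i$-th time interval, (3.6) joins

$$\rho_0+\sum_{l<i}\partial_lR^l\qquad\text{to}\qquad\rho_0+\sum_{l\le i}\partial_lR^l .$$

These $n$ solutions agree at the junction times and vanish for $x$ near $\partial D$. Their concatenation, extended by zero, is the required $\rho$. Every step is linear and bounded in the data. □

**Remark.** Non-uniqueness also occurs for autonomous systems in dimension at least three. Repeat the field of (1.2) on $[1,2]$ and extend it by zero. Join $0$ to some $\rho_1\neq0$ and back to $0$, obtaining a compactly supported $\rho$.

The autonomous field $(f(x,s),1)$ on $\mathbb R^{n+1}$ is $C^\alpha$ and has unique trajectories. For non-zero $\theta\in C_c^\infty(\mathbb R)$, the function $\rho(x,s)\theta(t-s)$ is a non-zero $C^\beta$ solution of its continuity equation, compactly supported in space and time.

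## Chapter 4. THE LIMITS OF THE CONSTRUCTION

We prove Theorem (1.4), taking its three hypotheses in turn.

### §4.1 The Case α + β ≥ 1

For $\alpha+\beta>1$ this is the usual commutator argument of [DL] and [CET]. The case of equality needs an additional observation on the zero set of $\rho$.

Let a subscript $r\le1$ denote convolution in $x$ with a standard mollifier $k_r$ of radius $r$. By (1.1) and continuity, $\rho$ has end values $\rho_0$ and $\rho_1$, the function $\rho_r$ is $C^1$, and

$$\partial_t\rho_r+\operatorname{div}(\rho_rf_r)=-\operatorname{div}G_r,\qquad G_r=(\rho f)_r-\rho_rf_r.$$

Suppressing $t$, we have

$$G_r(x)=\tfrac12\iint\big(\rho(y)-\rho(y')\big)\big(f(y)-f(y')\big)\,k_r(x-y)\,k_r(x-y')\,dy\,dy'.$$

Hence $G_r\to0$ uniformly, and

$$|\operatorname{div}G_r(x,t)|\le C\,r^{\alpha-1}\operatorname*{osc}_{|y-x|\le r}\rho(y,t).\tag{4.1}$$

So $\operatorname{div}G_r$ is uniformly bounded, is supported in a fixed bounded set, and tends to zero in the weak * topology of $L^\infty$.

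Suppose $x$ is a point of Lebesgue density of the closed set $Z_t=\{\rho(\cdot,t)=0\}$. Every $y$ with $|y-x|\le r$ lies within distance $o(r)$ of $Z_t$. The oscillation in (4.1) is then $o(r^\beta)$. Therefore $\operatorname{div}G_r\to0$ almost everywhere on $\{\rho=0\}$.

On $\{\rho\ne0\}$ we have $\operatorname{sgn}\rho_r\to\operatorname{sgn}\rho$ pointwise. By bounded convergence,

$$(\operatorname{sgn}\rho_r-\operatorname{sgn}\rho)\operatorname{div}G_r\to0\quad\text{in }L^1.$$

Together with the weak * convergence, this gives $\iint\phi\operatorname{sgn}(\rho_r)\operatorname{div}G_r\to0$ for each $\phi\in C^1$.

The Lipschitz function $|\rho_r|$ satisfies, almost everywhere,

$$\partial_t|\rho_r|+\operatorname{div}(|\rho_r|f_r)=-\operatorname{sgn}(\rho_r)\operatorname{div}G_r .$$

Multiply by $\phi$, integrate by parts and let $r\to0$. This shows that $|\rho|$ joins $|\rho_0|$ to $|\rho_1|$.

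The superposition principle now applies to $\frac12(|\rho|\pm\rho)$. If $\rho_0=0$, the choice $\phi=1-t$ gives $\iint|\rho|=0$, and then $\rho_1=0$ by (1.1). □

### §4.2 One State Variable

Let $n=1$ and $\rho_0=0$. For $t<0$ put $\rho=0$ and $f(x,t)=f(x,0)$. Then $\rho_t+(\rho f)_x=0$ on $\mathbb R\times(-\infty,1)$. Hence there is a Lipschitz function $W$, vanishing for $t\le0$, with $W_x=\rho$ and $W_t=-\rho f$.

Mollify in both variables. By continuity of $f$,

$$\partial_tW_r+f\,\partial_xW_r=f\rho_r-(\rho f)_r\to0$$

locally uniformly. So $W$ is constant along every trajectory. Every point lies on a trajectory starting at $t=0$, whence $W=0$. Thus $\rho=0$ and $\rho_1=0$. □

### §4.3 Divergence-Free Systems

This argument is well known. Let $\rho_0=0$ and $|\rho|\le K$. Let $h$ be the indicator function of a ball whose interior contains the spatial supports of $f$ and $\rho$.

Since $\operatorname{div}f=0$, both $Kh$ and $Kh+\rho$ are non-negative solutions with initial value $Kh$. By the superposition principle and unique solvability, they coincide. Thus $\rho=0$ and $\rho_1=0$. □

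## Chapter 5. CONSEQUENCES FOR DYNAMIC PROGRAMMING

### §5.1 A Lower Bound for the Bellman Equation

For a continuous terminal cost $\chi$, Lewis characterizes the optimal value by smooth functions satisfying the inequalities $\phi_t+\phi_xf\le0$ and $\phi(\cdot,1)\ge-\chi$ [Lew, §13.1]. For a maximizing sequence, the residual tends to zero in $L^1$ along an optimal trajectory [Lew, Theorem (12.4)].

In a uniquely solvable system with no control, every trajectory is optimal and the cost-to-go is continuous. One might therefore hope to make the residual small in the mean over the whole region. For $\chi\in C^0(D)$ define

$$\Delta_q(\chi)=\inf_{\phi\in C^1}\Big\{\|\phi_t+\phi_xf\|_{L^q(Q)}+\|\phi(\cdot,1)+\chi\|_{L^q(D)}\Big\}.$$

**Corollary (5.1).** *Let $\chi$ be non-constant on $B$.*

*(a) For the field of Theorem (1.2), $\Delta_1(\chi)>0$.*

*(b) If $1<q<\infty$, then $\Delta_q(\chi)>0$ for the divergence-free field of Theorem (1.3) with $p=q/(q-1)$.*

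*(c) If $f$ is bounded, continuous and satisfies (ii) or (iii) of Theorem (1.4), then $\Delta_1(\chi)=0$.*

*Proof.* Choose $u\in C_c^\infty(\operatorname{int}B)$ with $\int u=0$ and $\int\chi u=1$. In cases (a) and (b), let $\rho$ join $0$ to $u$. For every $\phi\in C^1$,

$$1=\int_D\big(\phi(\cdot,1)+\chi\big)u-\int_Q(\phi_t+\phi_xf)\rho .$$

Since $\rho\in L^\infty$ in (a) and $\rho\in L^p$ in (b), Hölder's inequality gives the lower bounds.

For (c), consider the pairs $(\phi_t+\phi_xf,\ \phi(\cdot,1))$ in $L^1(Q)\times L^1(D)$. If a bounded pair $(\rho,-u)$ annihilates them all, then $\rho$ joins $0$ to $u$. By (1.4), $\rho=0$ and $u=0$. The Hahn–Banach theorem shows that the pairs are dense. □

### §5.2 Conclusions

For uncontrolled systems with $n\ge2$, positivity in the weak constraint can be replaced by Hölder continuity exactly when $\alpha+\beta\ge1$. Below this threshold, uniqueness of trajectories does not help. For Hölder end distributions supported in a cube, the complete reachability which Lewis obtains from a full set of controls can occur with none. By (5.1), his differential inequality cannot in general be strengthened to an equation holding approximately in the mean.

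Two questions are left open. Our divergence-free field depends on $p$, and we have not constructed one which serves for all finite $p$. Nor have we determined which non-Osgood moduli, stronger than every Hölder condition, permit non-unique bounded densities together with unique trajectories.

## Appendix 1. A RIGHT INVERSE OF THE DIVERGENCE

**Lemma (A1.1).** *Let $u\in C^\beta(\mathbb R^n)$, $0\le\beta<1$, be supported in a closed cube and have integral zero. Then $u=\sum_i\partial_iR^i$, where each $R^i$ is supported in the cube, depends linearly on $u$, and satisfies*

$$\|R^i\|_\beta+\|\partial_iR^i\|_\beta\le C\|u\|_\beta .$$

*If $u$ is smooth in $x$ and in a parameter, so are the $R^i$.*

*Proof.* By scaling, take the cube to be $B$. Choose $\theta\in C_c^\infty(-1,1)$ with integral one. Put $u^0=u$ and

$$u^i(x)=\theta(x_i)\int_{\mathbb R}u^{i-1}\,dx_i,\qquad R^i(x)=\int_{-\infty}^{x_i}(u^{i-1}-u^i)\,dx_i.$$

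Then $u^n=0$. The function $u^{i-1}-u^i$ is supported in $B$ and has zero integral on each line in the $i$-th direction, so $R^i$ is supported in $B$. The other assertions follow from the formulae. □

## Appendix 2. PROOF OF LEMMA (2.2)

It suffices to find, for each slot, a smooth isotopy $Z^s$, $0\le s\le1$, compactly supported in $\operatorname{int}D$, such that $Z^0$ is the identity and $Z^1\circ\iota_j=\kappa_j$ on $D$ for the indices of that slot. In Case V it must preserve volume. We then run $Z^s$ forwards just before the slot and backwards just after it, with smooth changes of time which are constant near their ends.

*(a) The isotopy.* Since $n\ge2$, the centres of the boxes can be moved smoothly to the points $c_j$ within $\operatorname{int}D$ without collisions. First shrink the boxes, by diagonal maps about their centres, to cubes small enough to remain disjoint and interior during this motion. Then move them, and finally dilate them to the cubes $\kappa_j(D)$.

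This gives smooth families of affine maps $\iota_j^s$ from $\iota_j$ to $\kappa_j$. By compactness, the images of a slightly larger cube $D'$ also remain disjoint and interior to $D$.

Choose $\vartheta\in C_c^\infty(\operatorname{int}D')$ equal to one near $D$. Let $Z^s$ be the flow of

$$\sum_j\big(\vartheta\,\partial_s\iota_j^s\big)\circ(\iota_j^s)^{-1}.$$

Then $Z^s\circ\iota_j=\iota_j^s$ on a neighbourhood of $D$. This settles Case H.

*(b) Preservation of volume.* We use Moser's device [Mo]. Suppose $h>0$ is smooth and $h-1=\operatorname{div}V$, with $V$ smooth and compactly supported. Put $h_r=1+r(h-1)$, and let $\Psi_r$, $0\le r\le1$, be the flow of $-V/h_r$. Since $\partial_rh_r+\operatorname{div}(-V)=0$, we have $(h\circ\Psi_1)\det\nabla\Psi_1=1$. Thus if $h=\det\nabla Z$, the map $Z\circ\Psi_1$ preserves volume.

In Case V, $\det\nabla Z^1=\lambda^n/\det M=1$ near the boxes of the slot. So $\det\nabla Z^1-1$ has integral zero and compact support in the connected open set $U$ obtained by removing those boxes from $\operatorname{int}D$. By de Rham's theorem for compact supports, it is the divergence of a smooth field compactly supported in $U$.

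Replace $Z^s$ by $Z^s\circ\Psi_s$. The new $Z^1$ preserves volume and is unchanged on the boxes.

Finally apply the device to each $Z^s$. Obtain $V^s$ from (A1.1), on a fixed cube in $\operatorname{int}D$ containing all the supports. The field $V^s$ is smooth in $s$ and vanishes for $s=0$ and $s=1$. The corrected isotopy therefore has the same end-points and preserves volume throughout. □
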